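# The cost of high-accuracy nullspace computations for tall matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** One small sketch and $O(\log(1/\varepsilon))$ matrix–vector products solve a tall least-squares problem to accuracy $\varepsilon$. We prove that no method of this kind can do the same for the minimum singular vector, and we determine the best possible cost. Consider algorithms that access an $m\times n$ matrix through exact, adaptively chosen linear measurements, which include all sketches and matrix–vector products. Up to logarithmic factors, the number of measurements needed to find a minimum singular vector to relative accuracy $\varepsilon$ is
$$n^2+\min\{\,n/\varepsilon^2,\ m^{3/4}n^{1/4}/\sqrt{\varepsilon},\ mn\,\}.$$
At accuracy $\varepsilon=m^{-1/2}n^{-3/2}$, every algorithm must measure a constant fraction of the matrix. The upper bound uses a preconditioner of constant distortion and needs no singular value gap. We also find the optimal dependence on the gap when there is one, and we separate total least squares from ordinary least squares in this model.

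## 1. Introduction

A minimum singular vector of a tall matrix $A\in\mathbb R^{m\times n}$ is a unit vector that minimizes $\|Av\|$. It is the homogeneous counterpart of a least-squares solution, and it is the main computation in total least squares [GV80] and in rational approximation [NST18]. Classical algorithms solve both the nullspace problem and the least-squares problem in $O(mn^2)$ operations.

Randomization does much better for least squares. A sketch with $O(n)$ rows yields a preconditioner with which $O(\log(1/\varepsilon))$ iterations suffice on every input [RT08]. Epperly, Park, and Nakatsukasa [EPN26] carried this strategy over to the nullspace problem with their RLOBPCG method. Their guarantee depends on
$$\mathrm{gap}:=(\sigma_{n-1}^2-\sigma_n^2)/\sigma_n^2 .$$
For $\mathrm{gap}\le1$, it calls for a sketch with $O(n\log n/\mathrm{gap}^2)$ rows and $O(\log(1/\varepsilon)/\mathrm{gap})$ iterations, and they leave it open to weaken the coupling between the sketch and the gap. Sketch-and-solve methods [DSWY19, PN23] need no gap, but their cost is polynomial in $1/\varepsilon$.

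This paper asks how much of the difference between the two problems is unavoidable. Counting matrix–vector products cannot answer this question, because $n$ products reveal the whole matrix, while a useful sketch already has more than $n$ rows. We therefore count the numbers that an algorithm extracts from $A$. A product $Ax$ costs $m$, a product $A^\top y$ costs $n$, and a sketch $SA$ with $d$ rows costs $dn$.

The answer is governed by the parameters
$$\eta:=\sqrt{n/m},\qquad k:=\sqrt{\eta/\varepsilon}. \tag{1.1}$$
Up to logarithmic factors, the optimal cost is
$$\mathcal N(\varepsilon):=n^2+m\cdot\min\{k^4,k,n\}=n^2+\min\Big\{\frac n{\varepsilon^2},\ \frac{m^{3/4}n^{1/4}}{\sqrt\varepsilon},\ mn\Big\}. \tag{1.2}$$

### 1.1. Illustrative example

Formula (1.2) has three regimes.

| Accuracy | Cost beyond $n^2$ | Equivalent to |
|---|---|---|
| $\varepsilon\ge\eta$ | $n/\varepsilon^2$ | at most one product with $A$ |
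| $\eta/n^2\le\varepsilon\le\eta$ | $mk$ | $(n/m)^{1/4}/\sqrt\varepsilon$ products |
| $\varepsilon\le\eta/n^2$ | $mn$ | reading the matrix |

Take the hard test problem of [EPN26], which has $m=2\cdot10^6$, $n=4\cdot10^3$, and $\mathrm{gap}\approx10^{-2}$, and ignore constants and logarithms. The iteration bound of [EPN26] scales as $1/\mathrm{gap}\approx100$, and Chebyshev acceleration would give $1/\sqrt{\mathrm{gap}}\approx10$. The optimal scale is $\sqrt{\eta/\mathrm{gap}}\approx2$. For worst-case matrices of the same shape, the third regime begins at $\varepsilon\approx3\cdot10^{-9}$, well above double-precision roundoff.

### 1.2. Summary of theoretical results

We work with real matrices and exact arithmetic, and $m\ge n$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\widetilde O$ hides powers of $\log(m/\varepsilon)$.

**Definition 1.1 (Measurement algorithm).** An *$N$-measurement algorithm* observes at most $N$ numbers $\langle M_t,A\rangle=\operatorname{tr}(M_t^\top A)$. Each matrix $M_t$, and the output, may be any Borel function of the earlier observations and a random seed. A unit vector $v$ is an *$\varepsilon$-solution* if $\|Av\|^2\le(1+\varepsilon)\sigma_n^2$.

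Our main result is a lower bound.

**Theorem 1.2 (Lower bound).** *Let $n\ge C$ and $\varepsilon\in(0,1)$. Suppose that an $N$-measurement algorithm returns an $\varepsilon$-solution with probability at least $2/3$ for every $A\in\mathbb R^{m\times n}$. Then*
$$N\ge c\,\mathcal N(\varepsilon)/\log^2n .$$
*If $m\ge4n$ and $k\ge n^{1/3}$, then also $N\ge c\,m\min\{k,n\}$. In particular,*
$$N\ge c\,mn\qquad\text{when } m\ge 4n \text{ and }\varepsilon\le m^{-1/2}n^{-3/2}.$$

The bound is attained by an algorithm that is also cheap in arithmetic.

**Theorem 1.3 (Upper bound).** *Let $0<\varepsilon\le g<1$. With probability at least $0.9$, an $\varepsilon$-solution can be computed*

1. *for any $A$, with $\widetilde O(\mathcal N(\varepsilon))$ measurements and $\widetilde O(mn+n\,\mathcal N(\varepsilon))$ operations;*
2. *for any $A$ with $\mathrm{gap}\ge g$, with $\widetilde O(m+\mathcal N(g))$ measurements and $\widetilde O(mn+n\,\mathcal N(g))$ operations.*

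For dense matrices, part 2 improves the operation count of [EPN26] from
$$\widetilde O\Big(\frac{mn}{g}+\frac{n^3}{g^2}\Big)\qquad\text{to}\qquad\widetilde O\Big(mn\Big(1+\frac{(n/m)^{1/4}}{\sqrt g}\Big)+n^3\Big).$$
Thus a gap larger than $\sqrt{n/m}$ makes the problem as cheap as least squares, up to logarithms. Below this threshold, the dependence on the gap is optimal.

**Theorem 1.4 (Lower bound with a gap).** *Let $n\ge C$, $0<g\le\eta$, and $0<\varepsilon\le g/n^7$. Suppose that an $N$-measurement algorithm returns an $\varepsilon$-solution with probability at least $2/3$ whenever $\mathrm{gap}\ge g$, where $\mathrm{gap}=\infty$ if $\sigma_n=0<\sigma_{n-1}$. Then $N\ge c\,\mathcal N(g)/\log^4n$.*

Let us compare these results with earlier work. Lower bounds for eigenvalue problems and linear systems are well developed in the matrix–vector model [SER18, BHSW20, DEM26]. For general linear measurements, Kacham and Woodruff [KW23] bound the number of adaptive rounds, and Needell, Swartworth, and Woodruff [NSW22] treat semidefiniteness testing. Dorn et al. [Dor+26] analyze exact adaptive rank-one measurements of a Wishart matrix. Like us, they study the posterior distribution on an affine slice. These results concern square matrices, for which no bound can exceed $n^2$. We know of no earlier bound that captures the growth with $m$.

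The algorithm is assembled from known parts. It combines randomized preconditioning [RT08] with the variance-reduced shift-and-invert method of Garber et al. [Gar+16], who obtain the same exponents for the *largest* singular value. The lower bounds are the main contribution.

We also point out the limits of the results. The lower bounds count measurements, so they do not constrain algorithms that read every entry, such as forming $A^\top A$ by fast matrix multiplication. The operation counts in Theorem 1.3 do not exploit sparsity, and we make no claim about practical speed.

### 1.3. Roadmap

Section 2 describes the algorithm. Section 3 proves the three theorems. Section 4 applies them to total least squares and to sketch-and-precondition methods.

## 2. Algorithms and implementation

Write $H:=A^\top A$, $\lambda:=\sigma_n^2$, and $\|x\|_H:=\|Ax\|$. The algorithm is inverse iteration on $H$, which is never formed. It takes a parameter $g$, equal either to $\varepsilon$ or to a lower bound on the gap.

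### 2.1. Choice of embedding

Pad $A$ with zero rows so that $m$ is a power of two. Let $F$ be the orthogonal Walsh–Hadamard matrix times a diagonal matrix of random signs. We use the following result [Tro11, Tro12].

**Fact 2.1 (Mixing and sampling).** *Let $U$ be an orthonormal basis for the range of $A$, and set $\nu:=C(n+\log m)$. With probability $0.99$, every row of $FU$ has squared norm at most $\nu/m$. On this event, $O(\nu\log(n)/\tau^2)$ uniformly sampled and rescaled rows of $FA$ form a sketch $SA$ with $(1-\tau)H\preceq(SA)^\top SA\preceq(1+\tau)H$, with probability $0.99$.*

We replace $A$ by $FA$. This takes $O(mn\log m)$ operations and preserves $H$, and each measurement of $FA$ is a measurement of $A$. We then take a sketch with $\tau=1/2$ and compute its SVD $\widetilde U\widetilde\Sigma\widetilde V^\top$. If the sketch has a null vector, that vector is a null vector of $A$ and we are done. Otherwise, $P:=\widetilde V\widetilde\Sigma^{-1}/\sqrt2$ satisfies
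$$\tfrac13I\preceq P^\top HP\preceq I,\qquad\max_i\|e_i^\top AP\|^2\le\nu/m. \tag{2.1}$$

### 2.2. Shifted linear systems

Set $\delta:=\min\{1,\sqrt{\nu/m}\}$ and $\gamma:=g/9$. We solve $(H-\theta I)x=b$ in two layers.

**Distant shifts.** Suppose $0\le\theta\le(1-\delta)\lambda$. We apply SVRG [JZ13] to $Wz=P^\top b$, where $W:=P^\top(H-\theta I)P$, and return $x=Pz$. Let $\mu:=\delta/3$. An epoch starting from $z_0$ performs $\lceil5/\mu\rceil$ steps
$$z_{t+1}=z_t-W_t(z_t-z_0)-(Wz_0-P^\top b). \tag{2.2}$$
Here $W_t$ is $W$ with $H$ replaced by its unbiased estimate from $\lceil32\nu/\mu\rceil$ fresh, independent, uniformly sampled rows. The first epoch starts from zero.

**Close shifts.** Suppose $0\le\theta<\lambda$ and $\lambda-\theta\ge\gamma\theta$. We accelerate the distant solver, in the spirit of [FGKS15]. Define
$$R:=(H-(1-\delta)\theta I)^{-1},\quad K:=(\delta+\gamma)\theta R,\quad\rho:=\frac\delta{\delta+\gamma},\quad r:=\frac\rho{1+\sqrt{1-\rho^2}} .$$
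The spectrum of $K$ lies in $[0,1]$. The Chebyshev expansion of $1/(1-\rho t)$ gives
$$(H-\theta I)^{-1}b=(I-\rho K)^{-1}Rb=\frac1{\sqrt{1-\rho^2}}\Big(I+2\sum_{j\ge1}r^jT_j(K)\Big)Rb. \tag{2.3}$$
We truncate the series and evaluate it by the three-term recurrence, applying $R$ with the distant solver.

### 2.3. Outer iteration

The search for a shift follows the pattern of [Gar+16].

1. **Initialize.** Set $\theta:=0$, $q:=\lceil C\log(n/\varepsilon)\rceil$, and $x_0:=P\omega$ with $\omega$ standard Gaussian.
2. **Iterate.** Compute $x\approx(H-\theta I)^{-q}x_0$ by $q$ calls to the close solver.
3. **Estimate the distance to $\lambda$.** Set $\widehat D:=\tfrac23(\|x_0\|_H/\|x\|_H)^{1/q}$.
4. **Stop or shift.** If $\widehat D\le g\theta/4$, return $x/\|x\|$. Otherwise, add $\widehat D/2$ to $\theta$ and go to step 2. Allow at most $C\log(2/g)$ rounds.

## 3. Theory

Sections 3.1–3.3 collect tools. Sections 3.4 and 3.5 show that it is hard to estimate $\sigma_n$, at high and at moderate accuracy respectively. Sections 3.6–3.8 prove the theorems.

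### 3.1. Background: Results for Gaussian matrices

The first part of the next fact is in [DS01], and the other two are in [DE02].

**Fact 3.1 (Gaussian matrices).** *Let $G\in\mathbb R^{m\times n}$ have independent standard normal entries.*

1. *$\mathbb E\,\sigma_n(G)\ge\sqrt m-\sqrt n$ and $\mathbb E\|G\|\le\sqrt m+\sqrt n$.*
2. *The singular values of $G$ are distributed as those of the $n\times n$ bidiagonal matrix $B$ with independent entries $B_{ii}\sim\chi_{m-i+1}$ and $-B_{i,i+1}\sim\chi_{n-i}$.*
3. *The eigenvalues $\lambda_1>\dots>\lambda_n>0$ of $G^\top G$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{(m-n-1)/2}e^{-\lambda_i/2}$.*

We also need three standard inequalities, found in [DS01], [BGVV14], and [KR80] respectively.

**Fact 3.2 (Probability inequalities).**

1. *(Concentration.) An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$.*
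2. *(Prékopa, Borell.) Marginals of log-concave densities are log-concave. A real log-concave variable $X$ satisfies $\mathbb P\{|X|\ge t\,\mathbb E|X|\}\le Ce^{-ct}$.*
3. *(FKG.) If a density on $\mathbb R^n$ satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then an increasing function and a decreasing function have nonpositive covariance.*

### 3.2. Background: Adaptive measurements

Consider a deterministic algorithm with $N<mn$ measurements. By Gram–Schmidt, and by adding measurements if necessary, we may assume that it makes exactly $N$ orthonormal measurements. Call the responses $y\in\mathbb R^N$. Complete $M_1,\dots,M_N$ to an orthonormal basis that depends only on $y$, and let $z\in\mathbb R^{mn-N}$ be the remaining coordinates of $A$. The following observation is standard.

**Lemma 3.3 (Adaptive coordinates).** *The map $A\mapsto(y,z)$ is a bijection that preserves the Euclidean norm, standard Gaussian measure, and Lebesgue measure. For fixed $y$, the map $z\mapsto A$ is an affine isometry.*

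*Proof.* The responses determine the basis, so the map is invertible, preserves the norm, and has the stated form for fixed $y$. If $A$ is standard Gaussian, rotational invariance shows by induction that each coordinate is standard normal given the earlier ones. The Gaussian density is a positive function of the norm, so Lebesgue measure is preserved as well. ∎

All our lower bounds pass through one decision problem.

**Definition 3.4 (Threshold problem).** Let $\ell(A):=\varepsilon^{-1}\log\sigma_n(A)$. Call $A$ *low* if $0\le\ell\le1$ and *high* if $\ell\ge2$. Let $T(m,n,\varepsilon)$ be the least number of measurements with which every low or high matrix can be classified correctly with probability $2/3$.

### 3.3. The smallest singular value of a tall Gaussian matrix

We need tail bounds that hold uniformly in the aspect ratio. The first uses the test-vector method of Ledoux and Rider [LR10].

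**Lemma 3.5 (The lower edge).** *Let $G$ be standard Gaussian with $m\ge4n$, and set $\sigma_\star:=\sqrt m-\sqrt n$. For all $s,t,w\ge0$,*
$$\mathbb P\{\sigma_n(G)\ge\sigma_\star+s\sqrt n\}\le C\exp(-cn^2\min\{s^2,s^3\}), \tag{3.1}$$
$$\mathbb P\{|\sigma_n(G)-\sigma_\star|\ge tn^{-1/6}\}\le Ce^{-ct}, \tag{3.2}$$
$$\mathbb E\big[\|G\|^2\,\big|\,\sigma_n(G)\ge w\big]\le w^2+3m. \tag{3.3}$$

*Proof.* For (3.1), we may assume $s\ge C_1n^{-2/3}$ with $C_1$ large, since otherwise the bound holds by the choice of $C$. Set $p:=\min\{n,\lfloor ns/12\rfloor\}$. Define a unit vector by
$$x_i:=\sqrt{2/(p+1)}\,\sin(\pi i/(p+1))\quad\text{for }1\le i\le p,$$
and $x_i:=0$ for all other integers $i$. Let $B_0$ be the bidiagonal matrix with entries $\sqrt m$ and $-\sqrt n$. Then
$$\|B_0x\|^2\le\sum_{i\in\mathbb Z}(\sqrt m\,x_i-\sqrt n\,x_{i+1})^2=\sigma_\star^2+\sqrt{mn}\sum_{i\in\mathbb Z}(x_i-x_{i+1})^2\le\sigma_\star^2+\frac{\pi^2\sqrt{mn}}{p^2}.$$
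Since $\sigma_\star\ge\sqrt m/2$, this gives $\|B_0x\|\le\sigma_\star+\pi^2\sqrt n/p^2$.

A $\chi_d$ variable has variance at most one and mean in $[\sqrt{d-1},\sqrt d]$. Hence $\|(\mathbb EB-B_0)x\|\le2p/\sqrt n$ and $\mathbb E\|Bx\|^2\le\|(\mathbb EB)x\|^2+2$. Using $\sigma_\star\ge\sqrt n$, we obtain
$$\mathbb E\|Bx\|\le\sigma_\star+\sqrt n\,(\pi^2/p^2+3p/n)\le\sigma_\star+s\sqrt n/2 .$$
Write the entries of $B$ as norms of independent Gaussian vectors. Then $\|Bx\|$ is Lipschitz with constant $\sqrt2\|x\|_\infty\le2/\sqrt p$. Since $\sigma_n(B)\le\|Bx\|$, concentration bounds the probability in (3.1) by $e^{-pns^2/32}$, as required.

For (3.2), integrating (3.1) gives $\mathbb E(\sigma_n-\sigma_\star)_+\le Cn^{-1/6}$. Because $\mathbb E\sigma_n\ge\sigma_\star$, it follows that $\mathbb E|\sigma_n-\sigma_\star|\le Cn^{-1/6}$. The ordered singular values have the log-concave density
$$\text{const}\cdot\prod_{i<j}(\sigma_i-\sigma_j)(\sigma_i+\sigma_j)\prod_i\sigma_i^{m-n}e^{-\sigma_i^2/2}.$$
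Now apply Fact 3.2(2) to $\sigma_n-\sigma_\star$.

For (3.3), condition on $\lambda_n\ge w^2$ and set $x_i:=\lambda_i-w^2$. The density of $x$ is proportional to the density in Fact 3.1(3) times the decreasing function $\prod_i(1+w^2/x_i)^{(m-n-1)/2}$. The density in Fact 3.1(3) satisfies the FKG condition, since its support is a lattice and $\log(x_i-x_j)$ has positive mixed derivative. So the conditional mean of $x_1$ is at most the unconditional mean of $\lambda_1$. The latter is at most $(\sqrt m+\sqrt n)^2+1\le3m$. ∎

### 3.4. High accuracy: A Gaussian matrix of unknown scale

This section contains the main argument. The input is a Gaussian matrix of random scale, conditioned on $\sigma_n\ge1$. Imagine shrinking the unobserved part of the matrix while adjusting the scale to match. The algorithm sees no change, and the probability density increases until the constraint $\sigma_n\ge1$ is reached. So the algorithm cannot rule out that $\sigma_n$ is close to one. An integration by parts makes this precise.

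**Proposition 3.6.** *Let $m\ge4n$, $n\ge C$, $\varepsilon\le c$, and $k\le cn$. Then $T(m,n,\varepsilon)\ge c\min\{\varepsilon^{-2},mk\}$.*

*Proof.* Draw $(\xi,G)\in\mathbb R\times\mathbb R^{m\times n}$ from the density proportional to
$$\exp(\xi/\varepsilon-\|G\|_F^2/2)\,\mathbf 1\{\sigma_n(G)\ge e^\xi\},$$
and set $A:=e^{-\xi}G$. Given $G$, the variable $\ell(A)=(\log\sigma_n(G)-\xi)/\varepsilon$ is standard exponential. In particular, $A$ is high with probability $e^{-2}$. The density of $(\xi,A)$ is proportional to
$$\exp\big((mn+1/\varepsilon)\xi-e^{2\xi}\|A\|_F^2/2\big)\,\mathbf 1\{\sigma_n(A)\ge1\}. \tag{3.4}$$
Given $\xi$, the matrix $G$ is standard Gaussian conditioned on $\sigma_n(G)\ge e^\xi$. Write $e^{-I(\xi)}$ for the Gaussian probability of this event, and set $J:=1+k^3/n$.

**Step 1: The conditioning is mild.** We claim that
$$\mathbb E\,I(\xi)\le CJ,\qquad\mathbb E\|A\|^2\le C. \tag{3.5}$$
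By (3.2), there is a $\xi_0$ with $e^{\xi_0}=\sigma_\star-Cn^{-1/6}\ge\sqrt m/4$ and $I(\xi_0)\le\log2$. The density $f$ of $\xi$ is proportional to $e^{\xi/\varepsilon-I(\xi)}$. Integrating over $\xi\le\xi_0$ bounds the normalizing constant from below, and we get
$$f(\xi)\le(2/\varepsilon)\exp\big((\xi-\xi_0)/\varepsilon-I(\xi)\big). \tag{3.6}$$

For $\xi\ge\xi_0$, define $s\ge0$ by $\max\{e^\xi,\sigma_\star\}=\sigma_\star+s\sqrt n$. Then $\xi-\xi_0\le4\eta(s+Cn^{-2/3})$. By (3.1) and $\eta/\varepsilon=k^2$,
$$\frac{2(\xi-\xi_0)}\varepsilon-\frac{I(\xi)}2\le8k^2s-cn^2\min\{s^2,s^3\}+Ck^2n^{-2/3}+C .$$
Maximizing over $s$ bounds the right side by $C(k^3/n+k^4/n^2+k^2n^{-2/3}+1)\le CJ$. Hence (3.6) gives $\mathbb Ee^{I(\xi)/2}\le2+2e^{CJ}$, and Jensen's inequality proves the first claim.

For $\varepsilon\le1/4$, (3.6) also gives $\mathbb Ee^{-2\xi}\le5e^{-2\xi_0}\le80/m$. By (3.3), $\mathbb E\|A\|^2\le1+3m\,\mathbb Ee^{-2\xi}\le C$.

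**Step 2: The observations have nearly their Gaussian energy.** Fix a deterministic algorithm with $N<mn$ measurements, and let $(y,z)$ be the coordinates of $A$ from Lemma 3.3. Define
$$\bar z:=\mathbb E[z\mid y,\xi],\qquad\bar A:=\mathbb E[A\mid y,\xi],\qquad\Delta:=e^{2\xi}\big(\|y\|^2+\langle z,\bar z\rangle\big)-N .$$
We claim that
$$\mathbb E|\Delta|\le C(\sqrt{NJ}+J). \tag{3.7}$$

Fix $\xi$ and write $I=I(\xi)$. By Lemma 3.3 and (3.4), $e^\xi(y,z)$ is a standard Gaussian vector conditioned on an event of probability $e^{-I}$. Let $\mathbb E_0$ denote expectation without this conditioning. For any function $X$ of $(y,z)$, Jensen's inequality gives
$$\mathbb E[X\mid\xi]\le I+\log\mathbb E_0e^X. \tag{3.8}$$

First take $X=t\,|e^{2\xi}\|y\|^2-N|$ with $0<t\le1/4$. The chi-square moment generating function gives $\mathbb E_0e^X\le2e^{2Nt^2}$. Optimizing over $t$,
$$\mathbb E\big[\,|e^{2\xi}\|y\|^2-N|\ \big|\ \xi\big]\le C\big(\sqrt{N(I+1)}+I+1\big).$$

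Next let $u:=e^\xi\langle z,\bar z/\|\bar z\|\rangle$, using any fixed unit vector if $\bar z=0$. Since $\bar z$ is a function of $y$ for fixed $\xi$, the variable $u$ is standard normal under $\mathbb E_0$. Taking $X=u^2/4$ in (3.8) gives $\mathbb E[u^2\mid\xi]\le4(I+1)$. Moreover,
$$e^{2\xi}\langle z,\bar z\rangle=u\cdot\mathbb E[u\mid y,\xi].$$
By Cauchy–Schwarz, the mean absolute value of this product given $\xi$ is at most $4(I+1)$. Averaging both estimates over $\xi$ and using (3.5) proves (3.7).

**Step 3: Integration by parts.** Let $\phi=\phi(y)\in\{0,1\}$ indicate the answer "high". Let $h:=\min\{1,\max\{0,\ell(A)\}\}$. The function $h$ vanishes when $\sigma_n(A)\le1$, and it is $(1/\varepsilon)$-Lipschitz in the spectral norm.

By (3.4), given $A$, the variable $e^{2\xi}\|A\|_F^2$ is chi-square with $mn+1/\varepsilon$ degrees of freedom. Since $\phi h$ is a function of $A$,
$$\mathbb E\big[\phi h\,\big(e^{2\xi}(\|y\|^2+\|z\|^2)-mn-1/\varepsilon\big)\big]=0. \tag{3.9}$$

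Given $(y,\xi)$, the density of $z$ is proportional to $\exp(-e^{2\xi}\|z\|^2/2)$ on the closed set $\{\sigma_n(A)\ge1\}$. Both $h$ and its gradient vanish outside this set. We may therefore integrate by parts over all of $\mathbb R^{mn-N}$ against the vector field $z-\bar z$, with no boundary term:
$$\mathbb E\big[\phi h\,\big(e^{2\xi}\langle z,z-\bar z\rangle-(mn-N)\big)\big]=\mathbb E\big[\phi\,\langle\nabla_zh,z-\bar z\rangle\big]. \tag{3.10}$$

Subtracting (3.10) from (3.9) cancels the terms of order $mn$ and leaves
$$\mathbb E[\phi h]=\varepsilon\,\mathbb E[\phi h\Delta]+\varepsilon\,\mathbb E\big[\phi\,\langle\nabla_zh,z-\bar z\rangle\big].$$
The last inner product is the derivative of $h$ in the direction $A-\bar A$. It vanishes when $\ell>1$, and it is at most $\|A-\bar A\|/\varepsilon$ otherwise. Also $\mathbb E\|A-\bar A\|^2\le4\,\mathbb E\|A\|^2\le C$. Since $h=1$ on high matrices, Cauchy–Schwarz and (3.7) give
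$$\mathbb P\{\phi=1,\ A\text{ high}\}\le C\varepsilon(\sqrt{NJ}+J)+C\,\mathbb P\{\phi=1,\ A\text{ low}\}^{1/2}. \tag{3.11}$$

**Step 4: Conclusion.** By concavity of the square root, (3.11) also holds for randomized algorithms. A majority vote over a constant number of runs reduces the error probability to any fixed $p>0$, using $N\le CT$ measurements. If $N\ge mn$, there is nothing to prove. Otherwise,
$$(1-p)e^{-2}\le C\varepsilon\sqrt{NJ}+C\varepsilon J+C\sqrt p .$$
The hypotheses make $\varepsilon J=\varepsilon+\eta k/n$ as small a constant as we wish. Taking $p$ small yields $N\ge c/(\varepsilon^2J)$. The proposition follows because $\varepsilon^{-2}n/k^3=mk$. ∎

### 3.5. Moderate accuracy: One block among many

Proposition 3.6 gives the bound $mk$ when $k\ge n^{1/3}$. For smaller $k$, we divide the matrix into blocks with about $k^3$ columns each and shrink one of them. The averaging of relative entropies below is a familiar device in adaptive sensing [ACD13].

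**Proposition 3.7.** *Let $m\ge16n$, $n\ge C$, $\varepsilon\le1/4$, and $1/2\le k\le cn$. Then $T(m,n,\varepsilon)\ge c\,mk/\log^{3/2}n$.*

*Proof.* Set $n':=\lceil C_2k^3\log^{3/2}n\rceil$ with $C_2$ large. If $n'>n$, then $k$ is large, so $\varepsilon\le c$, and $\varepsilon^{-2}=mk\cdot k^3/n\ge c\,mk/\log^{3/2}n$. Proposition 3.6 then gives the result.

So assume $n'\le n$. Set $r:=\lfloor n/n'\rfloor$, $m':=\lfloor mn'/2n\rfloor\ge4n'$, and $\sigma_\star':=\sqrt{m'}-\sqrt{n'}$. Let $G_1,\dots,G_r$ be independent $m'\times n'$ standard Gaussian matrices. By (3.2) and a union bound, with probability $0.99$,
$$\Big|\frac{\sigma_{\min}(G_i)}{\sigma_\star'}-1\Big|\le C\eta\,(n')^{-2/3}\log n\le\frac\varepsilon4\qquad\text{for all }i. \tag{3.12}$$

Under $\mathbb P_0$, let $A$ be block diagonal with blocks $e^{3\varepsilon}G_i/\sigma_\star'$, completed to size $m\times n$ by a block $3I$ and zero rows. Under $\mathbb P_j$, change block $j$ to $e^{\varepsilon/2}G_j/\sigma_\star'$. On the event (3.12), the matrix is high under $\mathbb P_0$ and low under $\mathbb P_j$.

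Up to a known constant, a measurement of $A$ is a measurement of the vector of block entries. After rescaling, this vector has covariance $I$ under $\mathbb P_0$ and $I-a\Pi_j$ under $\mathbb P_j$. Here $a:=1-e^{-5\varepsilon}$, and $\Pi_j$ projects onto block $j$. The dimension of the vector is $rm'n'\ge c\,mk$, so we may assume that $N$ is smaller than this dimension.

Fix the random seed and apply Lemma 3.3 in this space. Define the $N\times N$ matrices $K_j(y):=(\langle M_s,\Pi_jM_t\rangle)_{s,t}$. They satisfy $0\preceq K_j\preceq I$ and $\sum_jK_j=I$. Integrating out $z$ shows that the density $p_j(y)$ of the responses is the $N(0,I-aK_j(y))$ density evaluated at $y$. Therefore
$$2\log\frac{p_0(y)}{p_j(y)}=y^\top\big((I-aK_j)^{-1}-I\big)y+\log\det(I-aK_j)\le\frac a{1-a}\,y^\top K_jy-a\operatorname{tr}K_j .$$
Under $\mathbb P_0$, the response $y_t$ is standard normal given $y_1,\dots,y_{t-1}$, which determine $M_1,\dots,M_t$. Hence $y^\top K_jy$ and $\operatorname{tr}K_j$ have the same mean. Summing over $j$,
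$$\sum_{j=1}^r\mathrm{KL}(p_0\,\|\,p_j)\le\frac{a^2N}{2(1-a)}\le C\varepsilon^2N .$$

This bound persists when we average over the seed. A correct algorithm distinguishes $\mathbb P_0$ from each $\mathbb P_j$ with advantage at least $0.3$. By Pinsker's inequality, each averaged term is at least $c$. Thus $N\ge cr/\varepsilon^2\ge c\,mk^4/n'\ge c\,mk/\log^{3/2}n$. ∎

### 3.6. Proof of Theorem 1.2

We first reduce the threshold problem to finding an $\varepsilon$-solution. For a low matrix, an $\varepsilon$-solution has $\|Av\|^2\le e^{3\varepsilon}$. For a high matrix, every unit vector has $\|Av\|^2\ge e^{4\varepsilon}$.

We can compute $\|Av\|^2$ exactly with $m$ measurements. Alternatively, $C/\varepsilon^2$ Gaussian projections of $Av$ estimate it within a factor $e^{\varepsilon/3}$ with probability $0.99$. Running the algorithm twice and testing both outputs shows that
$$T(m,n,\varepsilon)\le2N+C\min\{m,\varepsilon^{-2}\}.$$
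The extra term is negligible, because $\min\{m,\varepsilon^{-2}\}=mk\min\{1/k,k^3/n\}\le mk\,n^{-1/4}$. We obtain the following bounds.

- If $m\ge4n$ and $n^{1/3}\le k\le cn$, Proposition 3.6 gives $N\ge c\,mk$. Decreasing $\varepsilon$ only makes the problem harder, so $N\ge c\,mn$ for all larger $k$. This proves the second assertion of the theorem.
- If $m\ge16n$ and $1\le k\le cn$, Proposition 3.7 gives $N\ge c\,mk/\log^{3/2}n$.
- If $k<1$ and $\varepsilon\le1/4$, restrict to matrices supported on the first $\lfloor n/\varepsilon^2\rfloor$ rows. This number of rows lies in $[16n,m]$, and the corresponding value of $k$ lies in $[1,2]$. So $N\ge cn/(\varepsilon^2\log^{3/2}n)$.

In the remaining cases, $m<16n$ or $\varepsilon>1/4$, we have $\mathcal N(\varepsilon)\le17n^2$. It therefore remains to show that $N\ge cn^2/\log^2n$ always holds. We use the following lemma.

**Lemma 3.8 (Shifted solves).** *Let $n\ge C$, $\varepsilon\le1/10$, and $\theta:=1-\varepsilon$. Suppose that, for every $A$ with $\sigma_n\ge1$ and every unit vector $b$, an $N$-measurement algorithm approximates $(H-\theta I)^{-1}b$ to within $n^{-2}/\varepsilon$ with probability $2/3$. Then $T(m,n,\varepsilon)\le CN\log^2n$.*

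*Proof.* The matrix $Z:=\varepsilon(H-\theta I)^{-1}$ has $\|Z\|\ge0.3$ if $A$ is low and $\|Z\|\le0.2$ if $A$ is high. To apply $Z$ to a unit vector, run the algorithm $O(\log n)$ times, multiply the outputs by $\varepsilon$, and select one within $2n^{-2}$ of a majority of them. Its error is at most $3n^{-2}$ with probability $1-1/n$.

Perform $p=\lceil C\log n\rceil$ steps of the power method from a random unit vector $x_0$. The computed vector $x_p$ satisfies
$$\|x_p-Z^px_0\|\le(\|Z\|+3n^{-2})^p-\|Z\|^p.$$
With probability $0.99$, we also have $\|Z^px_0\|\ge c\|Z\|^p/\sqrt n$. So $\|x_p\|>4^{-p}$ in the low case and $\|x_p\|<4^{-p}$ in the high case. ∎

Set $n_0:=\lfloor(n-1)/5\rfloor$. By Proposition 3.6, there is an $\varepsilon_0$ of order $n^{-2}$ with $T(4n_0,n_0,\varepsilon_0)\ge cn^2$. Let $A_0\in\mathbb R^{4n_0\times n_0}$ have $\sigma_{\min}(A_0)\ge1$, and put $\theta:=1-\varepsilon_0$. The matrix
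$$\begin{bmatrix}-I&A_0&0\\A_0^\top&-\theta I&-b\end{bmatrix}$$
has a one-dimensional nullspace. It is spanned by $(A_0x,x,1)$, where $x=(A_0^\top A_0-\theta I)^{-1}b$.

Complete this matrix to size $m\times n$ with an identity block and zero rows. Each measurement of the result costs one measurement of $A_0$. Every $\varepsilon$-solution is an exact null vector and so reveals $x$. Lemma 3.8 gives $N\ge cn^2/\log^2n$. ∎

### 3.7. Proof of Theorem 1.3

We work on the event (2.1). Note that functions of $H$ have the same operator norm with respect to $\|\cdot\|_H$ as with respect to the Euclidean norm.

**Distant shifts.** By (2.1), $\mu I\preceq W\preceq I$. If $a_1^\top,\dots,a_m^\top$ are the rows of $AP$, a uniformly random index $i$ gives $\mathbb E\|ma_ia_i^\top w\|^2\le\nu\|w\|^2$ for each $w$. So the batch size ensures $\mathbb E\|(W_t-W)w\|^2\le(\mu/32)\|w\|^2$.

The error in (2.2) obeys $e_{t+1}=(I-W)e_t-(W_t-W)(e_t-e_0)$. The second term has conditional mean zero, so
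$$\mathbb E\|e_{t+1}\|^2\le(1-\mu/2)\,\mathbb E\|e_t\|^2+(\mu/16)\,\mathbb E\|e_0\|^2 .$$
An epoch therefore multiplies the mean squared error by at most $e^{-5/2}+1/8<1/4$. It uses $O(m+\nu/\delta^2)=O(m)$ measurements and $O(mn)$ operations. By Markov's inequality and (2.1), $O(\log(1/\zeta'))$ epochs give relative $H$-norm error $\zeta'$ with probability $1-\zeta'$.

**Close shifts.** Let $Q:=(1-\rho)^{-1/2}=\sqrt{1+\delta/\gamma}$. Then $r\le(1+1/Q)^{-1}$, and the coefficients in (2.3) sum to $Q^2$. Also $\|Rb\|_H\le\|(H-\theta I)^{-1}b\|_H$. Truncation at degree $p=O(Q\log(Q/\zeta))$ therefore causes relative error at most $\zeta/2$.

Let $w$ be the computed value of $Rb$. An error made in the three-term recurrence is multiplied, $j$ steps later, by the second-kind Chebyshev polynomial $U_j(K)$, whose norm is at most $j+1$. By induction, the computed $T_j(K)w$ has error at most $4j^2\zeta'\|w\|_H$, provided that $4p^2\zeta'\le1$. Taking $\zeta':=c\zeta/(pQ)^2$ yields relative error $\zeta$ with probability $1-\zeta$. The cost is $O(mQ\log^2(Q/\zeta))$ measurements.

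**Outer iteration.** By (2.1), with probability $0.99$, the cosine of the $H$-angle between $x_0$ and a fixed minimum singular vector is at least $c/\sqrt n$. Writing $D:=\lambda-\theta$, we get
$$cn^{-1/2}D^{-q}\|x_0\|_H\le\|(H-\theta I)^{-q}x_0\|_H\le D^{-q}\|x_0\|_H .$$
The inexact solves change this vector by at most $((1+\zeta)^q-1)D^{-q}\|x_0\|_H$. Take $\zeta:=(\varepsilon/n)^C$. Then the relative error is at most $\varepsilon/100$, and all solves succeed with probability $0.99$. It follows that $D/2\le\widehat D\le D$.

If the method does not stop, the new distance $D'$ lies in $[D/2,3D/4]$. The new shift is at most $4D/g+D/2\le9D'/g$, so the close solver remains applicable. The method stops at the latest when $D\le g\lambda/8$, which happens within $O(\log(2/g))$ rounds. When it stops, $D\le g\lambda/2$.

Every eigenvalue of $H$ above $(1+\varepsilon/2)\lambda$ is at least $(1+g/2)\lambda\ge\lambda+D$, because either $g=\varepsilon$ or $\mathrm{gap}\ge g$. The corresponding components are damped by $2^{-q}$ relative to the minimum one. Thus $x=x'+f$, where $x'$ has Rayleigh quotient at most $(1+\varepsilon/2)\lambda$ and $\|f\|_H\le(\varepsilon/40)\|x'\|_H$. Then $\|f\|\le\|f\|_H/\sqrt\lambda\le(\varepsilon/30)\|x'\|$, and so $x/\|x\|$ is an $\varepsilon$-solution.

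**Cost.** The total is $\widetilde O(n^2+m(1+\sqrt{\eta/g}))$ measurements, and $n$ times as many operations. If $\sqrt{\eta/g}>n$, we read the matrix and use a dense SVD instead. This proves part 2, and part 1 for $\varepsilon\le\eta$.

For $\varepsilon>\eta$, take the embedding $S$ of Fact 2.1 with $\tau=\varepsilon/8$. It has $d=\widetilde O(n/\varepsilon^2)$ rows, with $d\ge n/\varepsilon^2$. Run the method on $SA$ with accuracy $\varepsilon/4$, measuring $SA$ only as the method requires. This uses $\widetilde O(n^2+d)$ measurements, and its output is an $\varepsilon$-solution for $A$. ∎

### 3.8. Proof of Theorem 1.4

The singular matrices at the end of Section 3.6 have infinite gap, so $N\ge cn^2/\log^2n$. We may therefore assume $m\ge100n$, which implies $g\le1/10$. By increasing $g$ if necessary, we may also assume $\sqrt{\eta/g}\le cn$. This changes $\mathcal N(g)$ by at most a constant factor.

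Let $A_0\in\mathbb R^{(m-1)\times(n-1)}$ satisfy $H_0:=A_0^\top A_0\succeq I$, and let $b$ be a unit vector. Set $\theta:=1-g$, $\beta:=g/(2n)$, and
$$A:=\begin{bmatrix}A_0&0\\\beta b^\top&\sqrt\theta\end{bmatrix}.$$
By interlacing, $\sigma_{n-1}^2\ge1$ and $\lambda=\sigma_n^2\le\theta$. So $\mathrm{gap}\ge g$.

With $E:=\beta^2bb^\top+(\theta-\lambda)I\succeq0$, the minimum singular vector is proportional to
$$u:=\big(-\beta\sqrt\theta\,\tilde x,\ 1\big),\qquad\tilde x:=(H_0-\theta I+E)^{-1}b .$$
The last row of the eigenvalue equation gives $\theta-\lambda=\beta^2\theta\,b^\top\tilde x\le\beta^2/g$. Hence $\|E\|\le2\beta^2/g$, and
$$\|\tilde x-(H_0-\theta I)^{-1}b\|\le2\beta^2/g^3=1/(2n^2g).$$

An $\varepsilon$-solution $v$ satisfies $\sin^2\angle(v,u)\le\varepsilon/g\le n^{-7}$. The first block of $u$ has norm at most $1/2$, so scaling $v$ to have last entry one recovers $u$ to within $Cn^{-7/2}$. This determines $\tilde x$ to within $Cn^{-7/2}/\beta\le1/(2n^2g)$.

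Lemma 3.8 now gives $T(m-1,n-1,g)\le CN\log^2n$. By Proposition 3.7, $N\ge c\,m\sqrt{\eta/g}/\log^{7/2}n$, which completes the proof. ∎

## 4. Application: Total least squares

Given data $A=[B\ \ b]\in\mathbb R^{m\times n}$, ordinary least squares minimizes $\|Bx-b\|^2$. Total least squares minimizes $\|Bx-b\|^2/(1+\|x\|^2)$, whose infimum is $\sigma_n(A)^2$. The denominator changes the complexity of the problem.

**Corollary 4.1 (Separation).** *Let $n\ge C$, $m\ge4n$, and $\varepsilon\le m^{-1/2}n^{-3/2}$. Consider minimizing each objective to within a factor $1+\varepsilon$, with probability $2/3$, on all inputs $A$ of full column rank.*

1. *Ordinary least squares needs only $O(n^2+m\log(1/\varepsilon))$ measurements.*
2. *Total least squares needs at least $c\,mn$ measurements.*
3. *Suppose a total least-squares method accesses $A$ only through sketches with $d$ rows in total and $p$ products with $A$ or $A^\top$, all chosen adaptively. Then $d\ge cm$ or $p\ge cn$.*

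*Proof.* Part 1 is sketch-and-precondition [RT08] with a Gaussian sketch of $O(n)$ rows, started from the sketched solution. For part 2, an approximate minimizer $x$ gives the $\varepsilon$-solution $(x,-1)/\sqrt{1+\|x\|^2}$. The bound $N\ge c\,mn$ in Section 3.6 uses only matrices with $\sigma_n\ge1$, so it applies. For part 3, the method makes at most $dn+pm$ measurements. ∎

With classical dense arithmetic, factoring the sketch and performing the products takes on the order of $dn^2+pmn=n(dn+pm)$ operations. By part 3, at high accuracy such a method has the same worst-case order of cost as the SVD. At general accuracy, Theorem 1.2 bounds this count below by $c\,n\,\mathcal N(\varepsilon)/\log^2n$ for the nullspace problem. Theorem 1.3 matches that bound, up to logarithms and the cost of reading the input.

## 5. Conclusion

We have determined the measurement complexity of the tall nullspace problem, up to logarithmic factors, for every aspect ratio and every accuracy. A preconditioner of constant distortion always suffices. The problem is as cheap as least squares when the gap or the tolerance exceeds $\sqrt{n/m}$. Below that threshold, the cost grows as an inverse square root until it equals the cost of reading the matrix.

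Three questions remain open. The first is to find the exact logarithmic factors. The second is to determine the cost of computing several minimum singular vectors at once. The third is whether a simple iteration such as RLOBPCG can be modified to attain the optimal rate while remaining accurate in floating-point arithmetic.
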